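# Optimal regret on every time window in average reward Markov decision processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret bounds for average reward Markov decision processes control the total loss of a learner, but not how this loss is spread over time. We determine how evenly it can be spread in general communicating models. In the minimax setting, we give a learner whose expected regret over the $L$ steps that follow any stopping time $\tau\ge t$ is
$$\mathrm O(D)+\widetilde{\mathrm O}\big(L\sqrt{HSA/t}+LDS^2A/t\big).$$
Here $D$ is the diameter and $H-1$ is the span of the optimal bias, and the learner knows neither. The first two terms are unimprovable up to logarithms. In the model dependent setting, we find the exact trade-off between the coefficient of $\log T$ in the regret and the largest burst of regret that recurs along a run. In particular, a single learner is asymptotically optimal while its regret over $[t,t+\sqrt t\,]$ is eventually bounded almost surely, by the smallest constant that asymptotic optimality permits.

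## 1. Introduction

The cumulative regret of communicating Markov decision processes is now well understood. Its minimax order is $\sqrt{HSAT}$ up to logarithms (Jaksch et al., 2010; Zhang and Ji, 2019; Boone and Zhang, 2024; Zamir et al., 2026). Its model dependent order is $K(M)\log T$, with an explicit constant (Boone and Maillard, 2025; Boone, 2025). Neither result says when the loss occurs. A minimax optimal learner may play its worst policy for $\sqrt t$ consecutive steps at time $t$.

Boone and Gaujal (2023) introduced the *regret of exploration* to measure such periods. Boone and Gaujal (2025) proved that over $L$ steps it is $\Omega(L)$ for optimistic algorithms that use the doubling trick. They reduced it to $\mathrm O(\log L)$ with another episode rule. That bound is asymptotic in time and has a model dependent constant. It also needs a non-degenerate model whose transition supports are known or full.

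For two-armed bandits, Boone (2023) studied a pathwise version, the *sliding regret*, and showed that it is optimal for Thompson sampling and linear for the usual index policies. The closest finite-time notion is the uniform last-iterate guarantee of Liu et al. (2024). It concerns bandits and episodic problems, where changing policies costs nothing.

This leaves the central question open: how small can the regret be on a time window, and what does it cost to keep it small?

**Contribution.** We answer this question in both settings, without non-degeneracy and without knowledge of the supports.

- Theorem 3 shows that the minimax regret can be spread evenly over all windows, in finite time, up to an additive term of order $D$. Proposition 2 shows that this term is necessary even when $H=1$.
- Theorem 7 gives the best coefficient of $\log T$ for each allowed burst size, with matching upper and lower bounds. Short bursts have a price, but this price vanishes at a finite burst size.

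## 2. Preliminaries

**General notations.** For a law $q$ and a function $f$ on a finite set, $qf$ and $\mathrm{sd}_q(f)$ are the mean and the standard deviation, and $\mathrm{sp}(f)=\max f-\min f$. We write $\mathrm{KL}$ for the Kullback–Leibler divergence and $\mathrm{kl}$ for its Bernoulli version. The constants $c,C>0$ may change from line to line. They are universal, except in Appendices B and C where they may depend on the model and on the parameters $B,\lambda$.

### 2.1. Communicating models

A **model** $M$ has a known finite set $\mathcal S$ of $S$ states and a known set $\mathcal Z$ of $SA$ state-action pairs. Playing $Z_t=(S_t,A_t)=z$ produces independently a reward $R_t\sim\mathrm{Ber}(r_z)$ and a state $S_{t+1}\sim p_z$. The **diameter** $D$ is the maximum over $s\neq s'$ of the least expected number of steps needed to go from $s$ to $s'$, with $D=1$ if $S=1$. All models are **communicating**, that is, $D<\infty$.

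For $z=(s,a)$ and $v\in\mathbf R^{\mathcal S}$, write $\partial_zv=p_zv-v(s)$. For stopping times $\tau\le\tau'$ with $\mathbf E[\tau'-\tau]<\infty$, optional stopping gives
$$\Big|\mathbf E\Big[\sum_{t=\tau}^{\tau'-1}\partial_{Z_t}v\,\Big|\,\mathcal F_\tau\Big]\Big|\le \mathrm{sp}(v).\tag{1}$$

Let $g^*$ be the optimal gain, and let $h^*$ be the maximum of the biases of gain optimal deterministic policies. Set $H=1+\mathrm{sp}(h^*)$. The **Bellman gaps** are $\Delta(z)=g^*-r_z-\partial_zh^*\in[0,H]$, and every state has a pair of zero gap.

We use two classical facts (Puterman, 1994; Jaksch et al., 2010). First, $\mathrm{sp}(h^*)\le D$. Second, $g^*$ is the least $g$ for which some $v$ satisfies $g\ge r_z+\partial_zv$ for all $z$. With $\|M-M'\|=\max_z(|r_z-r'_z|+\|p_z-p'_z\|_1)$, they imply
$$g^*(M')\le g^*(M)+(1+D(M))\,\|M-M'\|.\tag{2}$$

### 2.2. Regret

A **learner** maps histories to random actions. Its pseudo-regret on a window and its expected regret are
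$$\Delta(t,t+L)=\sum_{i=t}^{t+L-1}\Delta(Z_i),\qquad \mathrm{Reg}(T)=\mathbf E[\Delta(1,T+1)].$$
By (1), $\mathrm{Reg}(T)$ is within $\mathrm{sp}(h^*)$ of $\mathbf E[Tg^*-\sum_{t\le T}R_t]$. All statements hold for every initial state.

## 3. The local regret of learning algorithms

### 3.1. Three measures of local regret

The regret of exploration is $\mathrm{RegExp}(L)=\limsup_i\mathbf E[\Delta(\tau_i,\tau_i+L)]$, where $\tau_1<\tau_2<\dots$ are the stopping times at which exploration episodes begin. Our bounds hold for every increasing sequence of finite stopping times. The sliding regret is $\mathrm{SliReg}(L)=\limsup_t\Delta(t,t+L)$. We also use a more demanding measure.

**Definition 1.** The **burst size** of a run is $\mathrm{Burst}=\limsup_{t\to\infty}\Delta(t,t+\lceil\sqrt t\,\rceil)$.

By Fatou's lemma, $\mathrm{RegExp}(L)\le\mathbf E[\mathrm{SliReg}(L)]\le\mathbf E[\mathrm{Burst}]$ for every $L$.

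### 3.2. The diameter is a floor for local regret

The diameter is absent from the leading term of the cumulative regret, but it is unavoidable locally.

**Proposition 2.** *For each integer $D\ge1$ there is a model with $D+1$ states, two actions per state, diameter $D$ and $H=1$, with the following property. Let $\kappa\ge D$ be an integer. Suppose that a learner has $\mathrm{Reg}(T)\le\kappa T^{2/3}$ for all $T$, on all models with the same kernel. Then for every $n\ge1$, with probability at least $1/2$, there is $t\in[n,(400\kappa)^9n^4]$ such that $\Delta(t,t+D)=D/2$.*

*Proof.* The states are $0,\dots,D$. The action *back* leads to $0$ with mean reward $1/2$. The action *forward* leads from $i<D$ to $i+1$ with reward $0$, and loops at $D$ with mean reward $1/2$. Then $h^*=0$, and each move $i\to i+1$ has gap $1/2$.

Fix one of the two loops and let $n'=(400\kappa)^3n^2$. Let $E$ be the event that this loop is not played during $[n,n')$. Raise its mean by $\theta=1/(12\sqrt n)$ to get a model with law $\mathbf P'$. On $E$, only the rewards drawn before time $n$ are affected. Since $\mathrm{kl}(\frac12,\frac12+\theta)\le4\theta^2$, Pinsker's inequality gives $\mathbf P(E)\le\mathbf P'(E)+1/8$. In the new model,
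$$\kappa\,n'^{2/3}\ge\mathrm{Reg}(n')\ge\theta(n'-n)\,\mathbf P'(E)-D,$$
so $\mathbf P'(E)\le1/8$ and $\mathbf P(E)\le1/4$.

Apply this to the loop at $0$ from time $n$, and to the loop at $D$ from time $n'$. With probability at least $1/2$, the learner goes from $0$ to $D$ within the stated range. This takes $D$ consecutive forward moves. ∎

## 4. Minimax regret on every window with budgeted probes

Fix $\delta\in(0,1)$ and set
$$\iota(t)=10\log\frac{2SAt}{\delta},\qquad \rho(t)=\sqrt{\frac{HSA\,\iota(t)^3}{t}}+\frac{DS^2A\,\iota(t)^4}{t}.$$

**Theorem 3 (Main result, minimax setting).** *The learner of Section 4.1, which knows only $\mathcal Z$ and $\delta$, satisfies the following on every communicating model.*

1. *For all $t,L\ge1$ and every finite stopping time $\tau\ge t$,*
$$\mathbf E[\Delta(\tau,\tau+L)]\le C\big(D+L\rho(t)\big).$$
2. *With probability at least $1-\delta$, simultaneously for all $t,L\ge1$,*
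$$\Delta(t,t+L)\le C\big(D+L\rho(t)\big)\log\frac{t+L}{\delta}.$$

**Comment 1.** Letting $t\to\infty$ gives $\mathrm{RegExp}(L)\le CD$ for all $L$, with a universal constant. At a finite time $t$, the same bound already holds on windows of length $D/\rho(t)$, which grows like $\sqrt t$ up to logarithms.

**Comment 2.** Summing over dyadic windows gives $\mathrm{Reg}(T)=\widetilde{\mathrm O}(\sqrt{HSAT}+DS^2A)$. The $\Omega(\sqrt{DSAT})$ lower bound of Jaksch et al. (2010, Theorem 5) therefore shows that the rate $\sqrt{HSA/t}$ is optimal up to logarithms. Proposition 2 shows the same for the term $D$ in assertion 2, at times polynomial in $D$.

**Outline of the proof.** The learner plays a certified policy most of the time and explores by short *probes*. A probe stops once it has spent an observable budget of uncertainty, so it costs $\mathrm O(D)$. The main point is that $\widetilde{\mathrm O}(HSA/(\varepsilon D)+S^2A)$ probes suffice to certify an $\varepsilon$-optimal policy. They can therefore be placed far apart.

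Several ingredients come from earlier work: optimism (Jaksch et al., 2010), two-sided certificates (Dann et al., 2019), the explore-or-exploit argument (Kearns and Singh, 2002), and the total variance argument (Azar et al., 2017). We also use reference functions (Zhang et al., 2020) and confidence bounds in the direction of the bias (Zhang and Ji, 2019; Boone and Zhang, 2024).

### 4.1. The learner

The **outcome** $(R_t,S_{t+1})$ of a pair $z$ has law $q_z=\mathrm{Ber}(r_z)\otimes p_z$. For $v\in\mathbf R^{\mathcal S}$, let $\bar v(r,s')=r+v(s')$. Let $d(q,q')=\sum(\sqrt q-\sqrt{q'})^2$ be the squared Hellinger distance.

**Schedule.** Epoch $m\ge0$ is the time range $[T,2T)$ with $T=2^m$, and we write $\iota=\iota(T)$. It starts with consecutive **slots** of lengths
$$\ell_k=\Big\lfloor \frac{T}{k(m+1)}\Big\rfloor,\qquad k=1,2,\dots,$$
whose total is at most $T$. The routine below is started afresh in each epoch and runs its $k$-th probe at the beginning of slot $k$. At all other times, the learner plays the **default policy**, which is the output of the previous epoch (arbitrary if $m=0$).

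The routine works in phases, each with a maximal probe length. It halts as soon as the next slot is shorter than this length, or an object below is undefined. It then outputs the last policy it has recorded, or an arbitrary one if there is none.

**Regions and novelty.** Before each probe, the routine builds a region $Q_z$ of laws on outcomes for every pair. It uses the $N_z$ outcomes of $z$ seen in earlier probes of the current phase, with empirical law $\hat q_z$. The regions are **valid** if $q_z\in Q_z$ for all $z$. They always lie in the balls
$$\mathcal B_z=\{q:N_z\,d(\hat q_z,q)\le S\iota\}.$$
Any two elements of $\mathcal B_z$ satisfy $d\le c_z:=\min\{2,4S\iota/N_z\}$. The **novelty** $\Gamma$ of a probe is the sum of $c_{Z_t}$ over its steps. Every probe is stopped right after the step at which its novelty reaches $c_0=2^{-8}$.

**Navigation phase.** Take $Q_z=\mathcal B_z$. Consider the game in which the learner follows a deterministic strategy and nature picks the law of each outcome in $Q_{Z_t}$. Let $n\ge1$ be the least integer such that, when nature cooperates, every state $y$ can be reached from every state $s$ within $n$ steps with probability at least $7/8$. Call the corresponding strategies *optimistic*. The maximal probe length is $2n$.

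- Suppose that for all $(s,y)$, some strategy reaches $y$ from $s$ within $n$ steps with probability at least $1/2$, whatever nature does. Then set $\hat D=2n$ and $Q_z^0=Q_z$, and end the phase.
- Otherwise pick $(s,y)$ for which this fails. The probe follows the optimistic strategy towards $s$ for at most $n$ steps. Upon reaching $s$, it follows the optimistic strategy towards $y$ for at most $n$ steps.

**Optimization phases.** They have accuracies $\varepsilon=\frac12,\frac14,\dots$ and maximal probe length $12\hat D/\varepsilon$. Each has a reference vector $u$, initially $0$. The regions are
$$Q_z=\Big\{q\in Q_z^0\cap\mathcal B_z:\ N_z|(\hat q_z-q)\bar u|\le \mathrm{sd}_q(\bar u)\sqrt{2N_z\iota}+(\hat D+1)\iota\Big\}.\tag{3}$$
Solve the optimistic and pessimistic equations
$$g^++v^+(s)=\max_a\max_{q\in Q_{s,a}}q\bar v^+,\qquad g^-+v^-(s)=\max_a\min_{q\in Q_{s,a}}q\bar v^-\tag{4}$$
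with $\mathrm{sp}(v^\pm)\le\hat D$, and let $\pi^\pm$ be the maximizing policies.

- If $g^+-g^-\le\varepsilon$, record $\pi^-$, set $u=v^+$ and end the phase.
- Otherwise the probe plays $\pi^+$ for at most $12\hat D/\varepsilon$ steps. It also stops as soon as the sum of the **widths** $w_{Z_t}$ reaches $\hat D$, where
$$w_z=\max_{q,q'\in Q_z}(q-q')\bar v^++\max_{q,q'\in Q_z}(q-q')\bar v^-.$$

### 4.2. Probes are cheap and few

Call a policy $\pi$ **$\varepsilon$-safe** if some $v$ with $\mathrm{sp}(v)\le18D$ satisfies $r_z+\partial_zv\ge g^*-\varepsilon$ at all pairs $z=(s,\pi(s))$. Every policy is $1$-safe. The next two lemmas are proved in Appendix A.

**Lemma 4.** *If all regions built so far in the epoch are valid, then from any stopping time within a probe, the expected pseudo-regret until the end of the probe is at most $CD$.*

**Lemma 5.** *There is a universal $C_1\ge1$ such that, with probability at least $1-\delta/(8T^2)$, the epoch $[T,2T)$ succeeds in the following sense:*

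1. *all its regions are valid;*
2. *every slot that hosts a probe has length at least $D/(C_1\rho(T))$;*
3. *its output is $C_1\rho(T)$-safe.*

### 4.3. From probes to windows

*Proof of Theorem 3.* A **round** consists of a probe and the default steps that follow it, up to the next probe or the end of the epoch. An epoch without probes is a single round, of length $T\ge D/\rho(T)$. Call a round *regular* if three conditions hold at its start:

- the regions built so far in its epoch are valid;
- its slot, if any, has length at least $D/(C_1\rho(T))$;
- its default policy is $2C_1\rho(T)$-safe.

A round is regular whenever its epoch and the previous one succeed. Let $\Delta'$ denote the pseudo-regret restricted to regular rounds.

Along an $\varepsilon$-safe policy, $\Delta(z)\le\varepsilon+\partial_z(v-h^*)$. By (1) and Lemma 4, the part of a regular round that lies in a window has conditional expected regret at most $CD$ plus $C\rho(T)$ times its expected length. Moreover, $\rho(t')\le C\rho(t)$ for $t'\ge t/2$. So at most $2+CL\rho(\tau)/D$ regular rounds meet $[\tau,\tau+L)$. Summing over them gives, for every finite stopping time $\tau$,
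$$\mathbf E[\Delta'(\tau,\tau+L)\mid\mathcal F_\tau]\le C(D+L\rho(\tau)).\tag{5}$$
By Lemma 5, an irregular round meets $[t,\infty)$ with probability at most $C/t^2$. This event contributes at most $CHL/t^2\le CL\rho(t)$, which proves assertion 1.

For assertion 2, fix $t,L$. Choose $x=C(D+L\rho(t))$ larger than $H$ and than the bound (5) for all $\tau\ge t$. When the running sum of $\Delta'$ over $[t,t+L)$ first reaches $3jx$, it is at most $(3j+1)x$. By (5) and Markov's inequality, it then reaches $3(j+1)x$ with conditional probability at most $1/2$. Hence $\mathbf P(\Delta'(t,t+L)\ge3jx)\le2^{-j}$.

Take $j=\lceil\log_2(2(t+L)^4/\delta)\rceil$. A union bound over $(t,L)$ costs at most $\delta/2$, and all epochs succeed except with probability $\delta/6$. ∎

## 5. The exact price of short bursts

Let $\mathcal M$ be the set of communicating models with mean rewards in $(0,1)$. A learner is **consistent** if $\mathrm{Reg}(T)=\mathrm o(T^a)$ for all $a>0$ and all models of $\mathcal M$.

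Fix $M\in\mathcal M$. A pair is **optimal** if it is recurrent under some gain optimal policy. Let $\mathcal Z^{**}$ be the set of optimal pairs and $\mathcal S^{**}$ the set of their states. We assume $\mathcal Z^{**}\neq\mathcal Z$, since otherwise all gaps vanish.

Write $\mathrm{KL}_z(M\|M')=\mathrm{kl}(r_z,r_z')+\mathrm{KL}(p_z\|p'_z)$. A model $M^\dagger\in\mathcal M$ is **confusing** if it equals $M$ on $\mathcal Z^{**}$, all $\mathrm{KL}_z(M\|M^\dagger)$ are finite, and $g^*(M^\dagger)>g^*$. Let $\mathrm{Inv}$ be the cone of **invariant measures**, that is, of $\mu\in\mathbf R_+^{\mathcal Z}$ with $\sum_a\mu_{s,a}=\sum_z\mu_zp_z(s)$ for all $s$. The optimal coefficient of $\log T$ for consistent learners (Boone and Maillard, 2025; Boone, 2025) is
$$K=\inf\{\mu\cdot\Delta:\mu\in\mathrm{Inv},\ I(\mu)\ge1\},\qquad I(\mu)=\inf_{M^\dagger\text{ confusing}}\sum_z\mu_z\mathrm{KL}_z(M\|M^\dagger).$$

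A learner can wait at no cost in $\mathcal S^{**}$, and nowhere else. Its bursts are therefore governed by the regret it accumulates between two visits to $\mathcal S^{**}$.

**Definition 6 (Budgeted model).** For $B\ge0$, let $X_B$ be the finite set of vectors $x$ of non-negative integers, indexed by the pairs of positive gap, with $x\cdot\Delta\le B$. The model $M_B$ has states $(s,x)$ with $x\in X_B$, where $x=0$ if $s\in\mathcal S^{**}$. Playing a pair $z$ of positive gap increments $x_z$, and is allowed only if the result is in $X_B$. Pairs of zero gap are always allowed. The next state is drawn from $p_z$, and $x$ is reset to $0$ if that state is in $\mathcal S^{**}$.

The budget $B$ is **feasible** if, from every $(s,0)$ with $s\in\mathcal S^{**}$, every pair of $\mathcal Z$ is played along some path of $M_B$. Let $B_{\min}$ be the least feasible budget. Let $\mathrm{Inv}_B\subseteq\mathrm{Inv}$ be the cone of the marginals on $\mathcal Z$ of invariant measures of $M_B$, and set
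$$K_B=\inf\{\mu\cdot\Delta:\mu\in\mathrm{Inv}_B,\ I(\mu)\ge1\}.$$

The sums $x\cdot\Delta$ form a discrete set, so $K_B$ is a non-increasing right-continuous step function of $B$.

**Theorem 7 (Main result, model dependent setting).** *The following hold for every $M\in\mathcal M$.*

1. *Shape: We have $B_{\min}\le2D+1$, and $K\le K_B<\infty$ for $B\ge B_{\min}$. For $B\ge16D$, we have $K_B\le(1+8D/B)K$. For all large enough $B$, we have $K_B=K$.*
2. *Lower bound: Every consistent learner has $\mathrm{Burst}\ge B_{\min}$ almost surely. If it has $\mathrm{Burst}\le B$ almost surely, then $\liminf_T\mathrm{Reg}(T)/\log T\ge K_B$.*
3. *Upper bound: For $\lambda\in[1,\infty]$, let $B_\lambda$ be the least feasible $B$ with $K_B\le\lambda K$. There is a learner, depending only on $\mathcal Z$ and $\lambda$, such that*
$$\mathrm{Burst}\le B_\lambda\ \text{ almost surely},\qquad \mathrm{Reg}(T)=(K_{B_\lambda}+\mathrm o(1))\log T.$$

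**Comment 3.** For $\lambda=1$, the learner is asymptotically optimal and has the smallest burst bound compatible with this. For $\lambda=\infty$, it has logarithmic regret and the smallest burst size of any consistent learner. If $\mathcal S^{**}=\mathcal S$, as in bandits and ergodic models, then $B_1=B_{\min}=\max_z\Delta(z)$ and there is no trade-off. This value is the sliding regret that Boone (2023) found for Thompson sampling on two arms.

**Comment 4.** In general the trade-off is real. Take two states with deterministic loops of means $\frac12$ and $\frac12-\epsilon$, joined in both directions by deterministic moves of mean $\frac14$. A round trip costs $\frac12$ and the second loop costs $\epsilon$. A confusing model must raise some mean above $\frac12$, and raising that of the second loop is enough. The budget $B=\frac12+k\epsilon$ allows $k$ loops per trip. So, with $\kappa=\mathrm{kl}(\frac12-\epsilon,\frac12)\sim2\epsilon^2$,
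$$K=\frac\epsilon\kappa+\mathrm O(1),\qquad K_B=\frac{\epsilon+1/(2k)}\kappa+\mathrm O(1).$$
Minimal bursts multiply the regret by about $1/(2\epsilon)$. Asymptotic optimality forces bursts of size $\Omega(1/\epsilon)$, although $D=1$. The example also shows that the order $1/B$ in assertion 1 is tight.

**Outline of the proof.** A run with burst size at most $B$ is eventually a path of $M_B$, which yields the lower bound. The equality $K_B=K$ comes from convexity: the cones $\mathrm{Inv}_B$ exhaust the relative interior of $\mathrm{Inv}$, and an optimal measure lies in that interior. Both arguments are in Appendix B. The learner of Appendix C simulates a policy of $M_B$ and pauses for a long time at each visit to $\mathcal S^{**}$.

## 6. Beyond these guarantees

Theorems 3 and 7 use different learners, and we do not prove that one learner can satisfy both. The first uses only dynamic programming over convex regions, which we assume to be solved exactly. The second is not designed for computational efficiency. We do not claim that the logarithmic factors or the term $DS^2A/t$ in Theorem 3 are optimal.

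## Appendix A. Analysis of the probes: Proof of Lemmas 4 and 5

Fix the epoch $[T,2T)$. At most $m+1\le\min\{T,\iota\}$ phases collect data. In Steps 3 to 6 we assume that all regions built so far are valid. Expectations there are conditional on the start of the probe, and sums run over its steps.

**(STEP 1)** *All regions are valid, except with probability $\delta/(16T^2)$.*

Given the start of a phase, $u$ and $\hat D$ are fixed and the successive outcomes of $z$ are i.i.d. Fix a number $N\le T$ of them. Since $d\le\mathrm{KL}$, the method of types gives $\mathbf P(q_z\notin\mathcal B_z)\le(N+1)^{2S}e^{-S\iota}\le e^{-0.8\iota}$. By Bernstein's inequality, $q_z$ violates the constraint in (3) with probability at most $2e^{-\iota}$. A union bound over phases, pairs and $N$ gives $3SAT^2e^{-0.8\iota}\le\delta/(16T^2)$.

**(STEP 2)** *Suppose that every probe of a phase has $\mathbf E[\Gamma]\ge\gamma$ while the regions remain valid, where $\gamma$ is fixed at the start of the phase. Then, except with probability $e^{-\iota}$, the phase has at most $25S^2A\iota^2/\gamma$ such probes.*

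By the stopping rule on novelty, a probe plays $z$ at most $N_z+1$ times. So the $i$-th play of $z$ in the phase has $i\le3\max\{1,N_z\}$, hence $c_z\le12S\iota/i$. The total novelty of the phase is therefore at most $12S^2A\iota^2$.

Since $0\le\Gamma\le3$, convexity gives $\mathbf E[e^{-\Gamma/3}]\le e^{-\gamma/5}$. So $\exp\sum_{i\le k}(\gamma/5-\Gamma_i/3)$ is a supermartingale along these probes. By Ville's inequality it stays below $e^\iota$, except with probability $e^{-\iota}$. The claim follows.

**(STEP 3)** *A navigation probe has $\mathbf E[\Gamma]\ge c_0/16$ and satisfies Lemma 4. If the phase ends, then $D\le\hat D\le18D$.*

Nature may pick the true laws, so Markov's inequality gives $n\le\lceil8D\rceil\le9D$. A probe thus lasts at most $18D$ steps, and Lemma 4 follows from (1). At the end of the phase, restarting every $n$ steps reaches any state in expected time at most $\hat D$, whatever nature picks in $Q^0$. In particular $D\le\hat D$.

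Now run the two legs of a probe without interruption, and let $F$ be the event that the novelty reaches $c_0$. Let $\mathbf P$ be the true law of the run and $\mathbf P'$ its law under another behavior of nature. Truncate the run just before the outcome of the step at which the novelty reaches $c_0$.

The Hellinger affinity of the two truncated laws is at least $1-c_0/2$. Indeed, by backward induction, the affinity from a node with remaining budget $b$ is at least $(1-c_z/2)(1-(b-c_z)/2)\ge1-b/2$. So their total variation distance is at most $\sqrt{c_0}=1/16$. For any event $E$, the truncated run determines $E\setminus F$ and $E\cup F$, hence
$$|\mathbf P(E)-\mathbf P'(E)|\le\mathbf P(F)+1/16.$$

Let $E$ be the event that both legs reach their target. A cooperating nature makes its probability at least $(7/8)^2>3/4$. By the choice of $(s,y)$, another behavior makes it less than $1/2$. So $1/4\le2(\mathbf P(F)+1/16)$, that is, $\mathbf P(F)\ge1/16$.

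**(STEP 4)** *Equations (4) have solutions of span at most $\hat D$, and $g^-\le g^*\le g^+$. The policy recorded in phase $\varepsilon$ is $\varepsilon$-safe. The reference of phase $\varepsilon$ satisfies $r_z+\partial_zu\le g^*+2\varepsilon$ for all $z$.*

Let $\mathcal T$ be either operator in (4). For $\beta<1$, let $v_\beta=\mathcal T(\beta v_\beta)$, so that $0\le v_\beta\le1/(1-\beta)$. If nature picks the laws that attain the inner optimum, then $\beta^tv_\beta(S_t)$ is a supermartingale under every strategy. Use the strategy of Step 3 that reaches $y$ in a time $\tau$ of mean at most $\hat D$. This gives
$$v_\beta(s)\ge\mathbf E[\beta^\tau]\,v_\beta(y)\ge(1-(1-\beta)\hat D)\,v_\beta(y)\ge v_\beta(y)-\hat D.$$
Any limit point of $((1-\beta)\min v_\beta,\ v_\beta-\min v_\beta)$ as $\beta\to1$ is then a solution.

By validity, $r_z+\partial_zv^+\le g^+$ at all pairs, and $r_z+\partial_zv^-\ge g^-$ at the pairs of $\pi^-$. The other claims follow, the case $u=0$, $\varepsilon=\frac12$ being trivial.

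**(STEP 5)** *An optimization probe satisfies Lemma 4. Its length $\theta$ satisfies $(g^+-g^-)\mathbf E[\theta]\le6\hat D$.*

Let $w_z^+$ and $w_z^-$ be the two terms of $w_z$. At the pairs of $\pi^+$, (4) gives
$$g^+\le r_z+\partial_zv^++w_z^+,\qquad r_z+\partial_zv^-\le g^-+w_z^-.\tag{6}$$
Hence
$$g^+-g^-\le w_z+\partial_z(v^+-v^-),\qquad\Delta(z)\le w_z+\partial_z(v^+-h^*).$$
We have $w_z\le2(\hat D+1)\le3\hat D$, so $\sum w_{Z_t}\le4\hat D$. By (1), both $(g^+-g^-)\mathbf E[\theta]$ and the expected remaining pseudo-regret are at most $6\hat D$.

**(STEP 6)** *An optimization probe has $\mathbf E[\Gamma]\ge c\,\big(1+H/(\varepsilon\hat DS)\big)^{-1}$.*

We first bound variances. Let $\mathrm{sp}(\phi)\le b$ and $\partial_z\phi\le a_z$, with $a_z\ge0$. Set $\psi=\max\phi-\phi$. Then $\mathrm{sd}_{p_z}(\phi)^2=\partial_z(\psi^2)+\psi(s)^2-(p_z\psi)^2\le\partial_z(\psi^2)+2ba_z$. So by (1),
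$$\mathbf E\Big[\sum\mathrm{sd}_{p_{Z_t}}(\phi)^2\Big]\le b^2+2b\,\mathbf E\Big[\sum a_{Z_t}\Big].\tag{7}$$
Define
$$V_z=\mathrm{sd}_{q_z}(\bar h^*)^2,\qquad W_z=\sum_{f\in\{u,v^+,v^-\}}\mathrm{sd}_{p_z}(f-h^*)^2.$$
We have $\partial_zh^*\le1$. By Step 4, (6) and $g^+-g^->\varepsilon$, each of the three functions $f$ satisfies $\partial_z(f-h^*)\le\Delta(z)+w_z+2(g^+-g^-)$. Combining (7) with Step 5, we get
$$\mathbf E\Big[\sum V_{Z_t}\Big]\le \frac{CH\hat D}\varepsilon,\qquad\mathbf E\Big[\sum W_{Z_t}\Big]\le C\hat D^2.\tag{8}$$

Next we bound widths. Let $q\in Q_z$, and write $q-q_z=2\sqrt{q_z}(\sqrt q-\sqrt{q_z})+(\sqrt q-\sqrt{q_z})^2$. The Cauchy–Schwarz and Minkowski inequalities give, for every $f$,
$$|(q-q_z)f|\le2\,\mathrm{sd}_{q_z}(f)\sqrt{c_z}+\mathrm{sp}(f)c_z,\qquad \mathrm{sd}_q(f)\le\mathrm{sd}_{q_z}(f)+\mathrm{sp}(f)\sqrt{c_z}.$$
Split $\bar v^\pm=\bar u+(v^\pm-u)$. Bound the first part with (3) and the second inequality, and the second part with the first inequality. For any $\alpha>0$, we obtain
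$$w_z\overset{(\dagger)}\le C\Big(\sqrt{\frac{V_zc_z}S}+\sqrt{W_zc_z}+\hat Dc_z\Big)\overset{(\ddagger)}\le\alpha\Big(\frac{\varepsilon V_z}H+\frac{W_z}{\hat D}\Big)+C_\alpha\Big(\frac H{\varepsilon S}+\hat D\Big)c_z.$$
Here $(\dagger)$ uses $\iota/N_z=c_z/(4S)$ when $c_z<2$ and is trivial when $c_z=2$, and $(\ddagger)$ is the AM–GM inequality. By (8), a small universal $\alpha$ gives
$$\mathbf E\Big[\sum w_{Z_t}\Big]\le\frac{\hat D}4+C\Big(\frac H{\varepsilon S}+\hat D\Big)\mathbf E[\Gamma].$$

By Step 5 and Markov's inequality, the probe reaches its maximal length with probability at most $1/2$. Otherwise it exhausts one of its two budgets. Hence
$$\frac12\le\frac{\mathbf E[\sum w_{Z_t}]}{\hat D}+\frac{\mathbf E[\Gamma]}{c_0},$$
and the claim follows.

**(STEP 7)** *Conclusion.*

Lemma 4 is proved by Steps 3 and 5. For Lemma 5, work on the events of Steps 1 and 2, which hold together with probability at least $1-\delta/(8T^2)$.

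The navigation phase has at most $CS^2A\iota^2$ probes, so its slots satisfy item 2. If the routine halts there, then $T\le CDS^2A\iota^3$, and item 3 holds because every policy is $1$-safe.

Now let $k$ be the index of the next slot during phase $\varepsilon$, and set $x=(m+1)k\hat D$. Summing Steps 2 and 6 over the phases gives
$$x\le C\big(DS^2A\iota^4+HSA\,\iota^3/\varepsilon\big).\tag{9}$$
If slot $k$ hosts a probe in this phase, then $\varepsilon T\ge12x$. With (9), this gives $x\le CT\rho(T)$, so $\ell_k\ge T\hat D/(2x)\ge D/(C\rho(T))$. If the routine halts, then $\varepsilon T<12x$. With (9), this gives $\varepsilon\le C\rho(T)$, and the output is $2\varepsilon$-safe. ∎

## Appendix B. The frontier: Proof of Theorem 7, assertions 1 and 2

Write $|\mu|=\sum_{z\notin\mathcal Z^{**}}\mu_z$. Both $I(\mu)$ and $\mu\cdot\Delta$ depend only on the coordinates outside $\mathcal Z^{**}$. As an infimum of non-negative linear forms, $I$ is monotone, homogeneous, superadditive and upper semicontinuous.

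### B.1. Structure of optimal pairs

**Lemma 8.**

1. *Under uniform play on $\mathcal Z^{**}$, all states of $\mathcal S^{**}$ are recurrent. Each recurrent class, called a component, contains a state with a non-optimal pair.*
2. *Any strategy that uses only pairs of zero gap reaches $\mathcal S^{**}$ within $S$ steps with probability at least $c$.*
3. *We have $|\mu|\le C\mu\cdot\Delta$ on $\mathrm{Inv}$. The expected number of non-optimal plays up to time $T$ is at most $C(1+\mathrm{Reg}(T))$.*
4. *For each $z\notin\mathcal Z^{**}$, some confusing model differs from $M$ only at $z$. Moreover, $c\min_{z\notin\mathcal Z^{**}}\mu_z\le I(\mu)\le C\min_{z\notin\mathcal Z^{**}}\mu_z$.*

*Proof.* Invariant measures are generated by the stationary laws of recurrent classes of deterministic policies. So $\mathcal Z^{**}$ is the largest support of an invariant measure with $\mu\cdot\Delta=0$, which gives recurrence. A component with only optimal pairs would be closed under all actions, forcing $\mathcal Z^{**}=\mathcal Z$.

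For item 2, consider the states from which some zero-gap strategy surely avoids $\mathcal S^{**}$ for $i$ steps. These sets decrease and stabilize by $i=S$. A non-empty limit would carry an invariant measure of zero cost, which is impossible.

Apply strict complementarity (the Goldman–Tucker theorem) to the linear program that defines $g^*$. It provides $h^\circ$ such that $\Delta^\circ(z)=g^*-r_z-\partial_zh^\circ$ is zero on $\mathcal Z^{**}$ and positive elsewhere. Since $\Delta^\circ(z)-\Delta(z)=\partial_z(h^*-h^\circ)$, item 3 follows.

The inequalities $\Delta^\circ\ge0$ survive small changes outside $\mathcal Z^{**}$. So every confusing model has $\mathrm{KL}_z\ge c$ at some non-optimal $z$, which is the lower bound in item 4. Conversely, at $z=(s,a)$, use the kernel that stays at $s$ with probability $1-\alpha$ and otherwise follows $p_z$, with mean reward $1-\alpha$. The optimal gain becomes at least $(1-\alpha)/(1+\alpha D)$, which exceeds $g^*$ for small $\alpha$. ∎

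Let $B$ be feasible. By item 2, every recurrent class of every policy of $M_B$ meets $\mathcal S^{**}\times\{0\}$, because $x$ cannot decrease elsewhere. Call a stationary policy $\sigma$ of $M_B$ **mixed** if it gives positive probability to all allowed actions. All mixed policies have the same unique recurrent class, which carries every invariant measure of $M_B$. Their stationary marginals $\mu_\sigma$ on $\mathcal Z$ are positive, so $0<K_B<\infty$ by items 3 and 4.

Adding a small multiple of such a stationary law to any invariant measure gives a multiple of the stationary law of a mixed policy. Therefore
$$\frac1{K_B}=\sup_{\sigma\text{ mixed}}\frac{I(\mu_\sigma)}{\mu_\sigma\cdot\Delta}.\tag{10}$$
The same formula holds for $K$, with $M$ in place of $M_B$.

### B.2. Proof of assertion 1

By (1), going to a given state as fast as possible has expected pseudo-regret at most $2D$. Playing one more pair raises this bound to $2D+1$. Some path does no worse than the expectation, so $B_{\min}\le2D+1$.

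Let $B\ge16D$, and let $\mu\in\mathrm{Inv}$ be a positive probability vector. Run the irreducible policy $\pi(a|s)\propto\mu_{s,a}$. Interrupt it whenever its own steps have accumulated a pseudo-regret of at least $B/2$ since the last interruption. If it is interrupted at $y$, proceed as follows.

1. Go to $\mathcal S^{**}$ using pairs of zero gap.
2. Go to $y$ as fast as possible. If the next step would bring the cost of this attempt above $B/4$, return to item 1.
3. Resume $\pi$ at $y$.

The pseudo-regret between visits to $\mathcal S^{**}$ is at most $B/4+B/2+H\le B$, so the run is a path of $M_B$. An attempt costs at most $2D$ in expectation and fails with probability at most $8D/B\le1/2$. So an interruption costs at most $4D$ in expectation, and its expected duration is bounded independently of $B$.

Divide the expected visit counts by the number of steps of $\pi$ and take a limit point. We obtain $\mu'\in\mathrm{Inv}_B$ with
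$$\mu'\ge\mu,\qquad\mu'\cdot\Delta\le(1+8D/B)\,\mu\cdot\Delta,\qquad\mu'\to\mu\ \text{ as }B\to\infty.$$
The first two properties and (10) give $K_B\le(1+8D/B)K$.

The third shows that the convex set $\bigcup_B\mathrm{Inv}_B$ is dense in $\mathrm{Inv}$. A convex set contains the relative interior of its closure, so this union contains every positive invariant measure. The infimum defining $K$ is attained, by Lemma 8(3) and because projections of polyhedral cones are closed. A minimizer is positive outside $\mathcal Z^{**}$ by Lemma 8(4). Adding a measure of zero cost makes it positive everywhere. It then lies in some $\mathrm{Inv}_B$, and $K_B=K$. ∎

### B.3. Proof of assertion 2

Let $b_t$ be the pseudo-regret from the last visit to $\mathcal S^{**}$ (or from time $1$) up to step $t$, both included.

**(STEP 1)** *Almost surely, $b_t\le\mathrm{Burst}$ for all large $t$.*

By Lemma 8(2) and the Borel–Cantelli lemma, the runs of zero-gap plays outside $\mathcal S^{**}$ before time $t$ have length $\mathrm O(\log t)$ almost surely. Fix $B'$ and suppose $b_t>B'$. The shortest interval ending at $t$ with pseudo-regret above $B'$ contains a bounded number of plays of positive gap. Its length is therefore $\mathrm O(\log t)$. Hence $\limsup b_t\le\mathrm{Burst}$, and we conclude because the values of $b_t$ form a discrete set.

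**(STEP 2)** *Let $M^\dagger$ be confusing, with law $\mathbf P^\dagger$. Let $E_T$ be an event on which the pairs where $M^\dagger\ne M$ are played at most $\sqrt T$ times before time $T$. Then $\mathbf P^\dagger(E_T)\le T^{-1+\mathrm o(1)}$.*

Let $g^\dagger,h^\dagger,\Delta^\dagger$ be the optimal gain, optimal bias and gaps of $M^\dagger$. Where the models agree, $\Delta^\dagger(z)\ge g^\dagger-g^*+\partial_z(h^*-h^\dagger)$. By Azuma's inequality, the pseudo-regret in $M^\dagger$ is at least $cT$ on $E_T$ for large $T$, outside an event of probability $e^{-cT}$. Conclude with Markov's inequality and consistency.

**(STEP 3)** *Almost surely, $\mathrm{Burst}\ge B_{\min}$.*

Let $z\notin\mathcal Z^{**}$ and take the model of Lemma 8(4). Let $E_T$ be the event that $z$ is played at most $n$ times before $T$. Then $c^n\,\mathbf P(E_T)\le\mathbf P^\dagger(E_T)\to0$. So every non-optimal pair is played infinitely often, and by Lemma 8(1) every component is visited infinitely often.

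If $B=\mathrm{Burst}$ is finite, Step 1 shows that the run is eventually a path of $M_B$. This path joins every component to every component and to every non-optimal pair. Moves within a component are free, so $B$ is feasible.

**(STEP 4)** *If $\mathrm{Burst}\le B$ almost surely and $\mathrm{Reg}(T)/\log T\to\kappa<\infty$ along a subsequence, then $\kappa\ge K_B$.*

Fix $\alpha\in(0,1)$. By Step 1, there is $n$ such that $\theta=\inf\{t\ge n:b_t>B\}$ is infinite with probability at least $1-\alpha$. The expected counts of the pairs of $M_B$ during $[n,T\wedge\theta)$ satisfy each flow equation of $M_B$ up to an error of $1$. By Hoffman's error bound for linear systems, they are within distance $C$ of an invariant measure. Let $\mu^T\in\mathrm{Inv}_B$ be its marginal.

Let $E_T$ be the event that $\theta\ge T$ and that there are at most $\sqrt T$ non-optimal plays before $T$. By Lemma 8(3), $\mathbf P(E_T)\ge1-\alpha-\mathrm o(1)$. Apply the chain rule and the data processing inequality to the history stopped at $T\wedge\theta$ (see Garivier et al., 2019). With Step 2, we get for every confusing $M^\dagger$
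$$\sum_z\mu^T_z\mathrm{KL}_z(M\|M^\dagger)+\mathrm O(1)\ge\mathrm{kl}\big(\mathbf P(E_T),\mathbf P^\dagger(E_T)\big)\ge(1-\alpha-\mathrm o(1))\log T.$$
The non-optimal coordinates of $\mu^T/\log T$ are bounded along the subsequence. Any limit point is the restriction of some $\mu\in\mathrm{Inv}_B$, with $I(\mu)\ge1-\alpha$ and $\mu\cdot\Delta\le\kappa$. Let $\alpha\to0$. ∎

## Appendix C. Reaching the frontier: Proof of Theorem 7, assertion 3

The learner follows the estimate, verify and fall back scheme of Lattimore and Szepesvári (2017) and Dong and Ma (2023). The need to sample all optimal components, and to restore ties in the estimated model, was identified by Boone and Maillard (2025) and Boone (2025). The budget and the pauses are the new elements.

### C.1. The learner

Epoch $j\ge3$ is $[T_j,T_{j+1})$ with $T_j=\lfloor e^{j^2}\rfloor$. Play is arbitrary before $T_3$, and every instruction is cut at the end of the epoch. Set $\xi=j^{-1/3}$ and $\eta=j^{-1/4}$.

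To **fall back** means to run a fresh copy of UCRL2, with confidence parameter $1/(3T_{j+1})$, until the end of the epoch. On a fixed communicating model, its expected regret is $\mathrm O(\log T_{j+1})=\mathrm O(j^2)$ (Jaksch et al., 2010, Theorem 4). The learner falls back whenever an object below is undefined.

1. **Estimate.** If needed, play uniformly until every pair has $j$ samples. Let $\hat M$ be the empirical model of the first $j$ samples of each pair. Consider the models of $\mathcal M$ within $\xi$ of $\hat M$ that have its transition supports. Among them, pick $\tilde M$ with the most gain optimal deterministic policies and, subject to this, the most pairs of zero gap. Tildes refer to $\tilde M$.

2. **Plan.** Let $\tilde B$ be the least feasible budget of $\tilde M$ with $\tilde K_{\tilde B}\le\lambda\tilde K+\eta$. Consider the policies of $\tilde M_{\tilde B+\eta}$ that give probability at least $1/\log j$ to every allowed action. Pick one, $\sigma$, that maximizes $\tilde I(\tilde\mu_\sigma)/(\tilde\mu_\sigma\cdot\tilde\Delta)$. Set
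$$n=\big\lceil2j(1+1/\log j)/\tilde I(\tilde\mu_\sigma)\big\rceil.$$

3. **Test.** Let $k_z$ be the number of samples of $z$ so far, capped at $j^3$. Let $\bar M$ be the empirical model of the first $k_z$ samples of each $z$, and set
$$\mathcal C_j=\Big\{M'\in\mathcal M:\sum_zk_z\mathrm{KL}_z(\bar M\|M')\le(j+1)^2+j\Big\}.$$
The epoch is **trusted** if $g^*(M')\le\tilde g^*+1/\log j$ for all $M'\in\mathcal C_j$.

4. **Explore.** Starting with $x=0$, play $n$ steps of $\sigma$, and continue until the state is in $\tilde{\mathcal S}^{**}$. Before each step of $\sigma$ taken from a state $s\in\tilde{\mathcal S}^{**}$, insert a **pause**: play uniformly on $\tilde{\mathcal Z}^{**}$ for $w$ steps, and continue until the state is $s$ again. Take $w=\lceil\sqrt{T_{j+1}}\,\rceil$ if the epoch is trusted, and $w=j^4$ otherwise.

5. **Exploit.** If the epoch is trusted, pause until its end. Otherwise fall back.

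The learner raises an **alarm** and falls back at once in any of the following cases:

- $\sigma$ has made $j^2$ steps;
- a pause leaves $\tilde{\mathcal S}^{**}$, or needs more than $j^4$ steps to return to $s$;
- one of the consecutive blocks of $j^4$ steps of a pause has average reward below $\tilde g^*-1/\log j$.

### C.2. Analysis

Throughout, $j$ is large. A probability is *negligible* if it decays faster than every power of $j$. An empirical model is *accurate* if it is within $\xi$ of $M$ and has the same supports.

We use the following observation. If all $\mathrm{KL}_z(M\|M')$ are at most $C$, then $M'$ gives probability at least $c$ to every outcome that is possible in $M$. So its diameter is bounded and (2) applies with a uniform constant. Also, $\mathrm{KL}_z$ is Lipschitz in both arguments near $(M,M')$, as long as the first keeps the supports of $M$. The same holds with $M$ replaced by a nearby model with the same supports.

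**(STEP 1)** *If $\hat M$ is accurate, then $\tilde M$ has the same optimal pairs and the same pairs of zero gap as $M$. Moreover $\tilde\Delta=\Delta+\mathrm O(\xi)$, and $|\tilde I(\mu)-I(\mu)|\le C\xi|\mu|$ for all $\mu\ge0$.*

For fixed supports, the gain and bias of each policy are smooth functions of the model. So every candidate for $\tilde M$ has a subset of the gain optimal policies of $M$. Since $M$ is a candidate, $\tilde M$ has all of them. Its optimal pairs are then those of $M$, and $\tilde h^*=h^*+\mathrm O(\xi)$. The same maximality argument now applies to the pairs of zero gap.

For the last claim, we may assume by Lemma 8(4) that $\mu$ is positive outside $\mathcal Z^{**}$. By the same lemma, near-minimizers $M^\dagger$ of $I(\mu)$ have all $\mathrm{KL}_z\le C$.

Take a recurrent class of a gain optimal deterministic policy of $M^\dagger$. It contains a pair outside $\mathcal Z^{**}$, because its gain exceeds $g^*$. From each of its states, such a pair is reached within $S$ steps through transitions of $M$. So these pairs have stationary mass at least $c$.

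Raise the mean rewards of $M^\dagger$ outside $\mathcal Z^{**}$ by $C'\xi$. This raises its optimal gain by at least $cC'\xi$. Then copy $\tilde M$ on $\mathcal Z^{**}$. By (2), the result is confusing for $\tilde M$ if $C'$ is large enough, and each divergence has changed by $\mathrm O(\xi)$. Thus $\tilde I(\mu)\le I(\mu)+C\xi|\mu|$. The constants used here are uniform near $M$, so the roles of $M$ and $\tilde M$ can be exchanged.

**(STEP 2)** *If $\hat M$ is accurate, then $\tilde X_{\tilde B+\eta}=X_{B_\lambda}$ and $\mu_\sigma\cdot\Delta/I(\mu_\sigma)=K_{B_\lambda}+\mathrm o(1)$, where the $\mathrm o(1)$ is deterministic.*

Fix a feasible budget set common to both models. By the Markov chain tree theorem, stationary probabilities are ratios of polynomials with non-negative coefficients in the transition probabilities. So $\tilde\mu_\sigma=(1+\mathrm O(\xi))\mu_\sigma$ coordinatewise, uniformly over mixed $\sigma$. By Step 1 and Lemma 8(3), the ratio in (10) changes by $\mathrm O(\xi)$, uniformly in $\sigma$. So do the corresponding constant $K_B$ and, in the same way, $K$.

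Let $B^-<B_\lambda$ be the preceding value of $x\cdot\Delta$. By discreteness and Step 1,
$$\tilde X_{B_\lambda-C\xi}=X_{B^-},\qquad\tilde X_B=X_{B_\lambda}\quad\text{for }B_\lambda+C\xi\le B\le B_\lambda+c.$$
Since $\xi\ll\eta\ll1$, the first budget fails the criterion that defines $\tilde B$ and the others meet it. So $|\tilde B-B_\lambda|\le C\xi$, which gives the first claim. Every fixed mixed policy is eventually admissible in the plan, so (10) gives the second.

**(STEP 3)** *Except with negligible probability, epoch $j$ is **sound**, which means the following. The model $\hat M$ is accurate, no alarm is raised, exploration is completed, and every optimal pair is played at least $j^3$ times. Moreover, the vector $\nu_j$ that counts the steps of $\sigma$ satisfies*
$$I(\nu_j)\ge2j\Big(1+\frac1{2\log j}\Big),\qquad\nu_j\cdot\Delta\le2j\,(K_{B_\lambda}+\mathrm o(1)).\tag{11}$$

Up to negligible events, the uniform play lasts at most $j^2$ steps and $\hat M$ is accurate. Condition on this and ignore alarms for the moment. Pauses return to their starting point, so the steps of $\sigma$ form a Markov chain on $M_{B_\lambda}$.

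The expected hitting times of its recurrent states are at most $(\log j)^C$, and all coordinates of $\mu_\sigma$ are at least $(\log j)^{-C}$. So $cj\le n\le j(\log j)^C$. The Poisson equation and Azuma's inequality give $\|\nu_j-n\mu_\sigma\|_\infty\le j^{2/3}$ up to a negligible event, including the final return to $\mathcal S^{**}$. Hence $\nu_j=(1+\mathrm O(\eta))\,n\mu_\sigma$ coordinatewise, and (11) follows from Steps 1 and 2.

A pause is an irreducible chain of gain $g^*$ on a component. Each block raises an alarm with probability at most $\exp(-cj^4/\log^2j)$, and there are at most $T_{j+1}$ blocks. Late returns also have negligible probability. Every component hosts a pause of at least $j^4$ steps, which plays each of its pairs $j^3$ times up to a negligible event. Finally, exploration takes $\mathrm O(j^2\sqrt{T_{j+1}})$ steps, so it fits in the epoch.

**(STEP 4)** *Call epoch $j$ **perfect** if all epochs $i\in[\sqrt j,j]$ are sound and $\bar M$ is accurate. This fails with negligible probability. A perfect epoch needs no uniform play and is trusted.*

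The probability bound follows from Step 3 and Hoeffding's inequality, with a union bound over $k_z\in[j,j^3]$. Let $\nu=\sum_{\sqrt j\le i<j}\nu_i$. By superadditivity and (11),
$$I(\nu)\ge(j^2-3j)\Big(1+\frac1{2\log j}\Big).$$
By Lemma 8(4), $\nu_z\ge cj^2$ outside $\mathcal Z^{**}$. Each $\nu_i$ is within a factor $2$ of an invariant measure, so $|\nu|\le Cj^2$ by Lemma 8(3). Hence no uniform play is needed, $k_z\ge\nu_z$ outside $\mathcal Z^{**}$, and $k_z=j^3$ on $\mathcal Z^{**}$.

Let $M'\in\mathcal C_j$. Then $\mathrm{KL}_z(\bar M\|M')$ is at most $C$ everywhere and at most $C/j$ on $\mathcal Z^{**}$. It follows that
$$\sum_{z\notin\mathcal Z^{**}}\nu_z\mathrm{KL}_z(M\|M')\le(j+1)^2+j+C\xi j^2<I(\nu).$$
So the model that equals $M$ on $\mathcal Z^{**}$ and $M'$ elsewhere is not confusing, and its optimal gain is at most $g^*$. It is within $C\xi$ of $M'$ by Pinsker's inequality. By (2), $g^*(M')\le g^*+C\xi\le\tilde g^*+1/\log j$.

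**(STEP 5)** *Almost surely, $\mathrm{Burst}\le B_\lambda$.*

By the Borel–Cantelli lemma, all large epochs are perfect. They consist of pauses, which have no regret, and of excursions of $\sigma$ from $\mathcal S^{**}$ to $\mathcal S^{**}$. By Step 2, each excursion costs at most $B_\lambda$. In epoch $j$, each is preceded by a pause of at least $\lceil\sqrt{T_{j+1}}\,\rceil$ steps. So for large $t$, the window $[t,t+\lceil\sqrt t\,\rceil)$ meets at most one excursion.

**(STEP 6)** *Imperfect epochs have finite total expected regret.*

By the method of types, with a union bound over $(k_z)$ and the empirical laws,
$$\mathbf P(M\notin\mathcal C_j)\le j^Ce^{-(j+1)^2-j}.$$
The epoch costs at most $HT_{j+1}$, so this event contributes $\mathrm O(j^Ce^{-j})$. A fallback starts at a stopping time and only in imperfect epochs. It contributes $\mathrm O(j^2)$ times a negligible probability.

We claim that the rest of the regret of the epoch has second moment polynomial in $j$. This is clear for the uniform play, the steps of $\sigma$, and the pauses of untrusted epochs.

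Consider one of the at most $j^2+1$ pauses of a trusted epoch with $M\in\mathcal C_j$. Its alarm threshold is at least $g^*-2/\log j$. It follows one of finitely many stationary policies, so it stops or enters a recurrent class after a time with geometric tails. If this class has gain $g^*$, all its gaps vanish. Otherwise its gain is at most $g^*-c$, and each full block in it raises an alarm with probability at least $1/2$. So the regret of the pause has second moment $\mathrm O(j^8)$, which proves the claim. By the Cauchy–Schwarz inequality and Step 4, the remaining contribution is summable in $j$.

**Conclusion.** For $T\in[T_j,T_{j+1})$, Step 6 and (11) give
$$\mathrm{Reg}(T)\le\sum_{i\le j}2i\,(K_{B_\lambda}+\mathrm o(1))+\mathrm O(1)=(K_{B_\lambda}+\mathrm o(1))\log T.$$
This holds for every model of $\mathcal M$, so the learner is consistent. Step 5 and assertion 2 give the matching lower bound. ∎
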